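\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Exm}{\E^{x,m}}
\newcommand{\Pxm}{\pr^{x,m}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\la}{\lambda}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\one}{\mathbf{1}}

\title{Minimizing the Probability of Drawdown via Reinsurance:\\
A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azcue, Liang, Muler, and Young study an insurer that buys reinsurance, priced by the mean-variance principle, to avoid drawdown. Their main theorem says that the best retention for the diffusion approximation is $\mO(n^{-1/2})$-optimal in the scaled Cram\'er-Lundberg model, uniformly in the initial state. We prove this theorem, and the convergence of the value functions at the same rate, by evaluating one martingale identity at three exponents. The proof requires neither comparison theorems nor the adjustment coefficient of the scaled model. It gives an explicit constant, works for every $n>0$, and removes the original hypothesis on the conditional excess of the claims.
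\end{abstract}

\section{Introduction}

An insurer suffers drawdown when its surplus falls below a fraction $\alpha\in[0,1)$ of the highest level attained so far; ruin is the case $\alpha=0$. In diffusion models, one can often minimize the probability of this event explicitly. Angoshtari et al.\ \cite{ABY} do so for an investor, and Han et al.\ \cite{HLY} do so for an insurer that buys per-loss reinsurance under the mean-variance premium principle.

No such solution is available for compound Poisson claims, so one would like to know what is lost by acting as if the surplus were a diffusion. Iglehart \cite{I} and B\"auerle \cite{B} treat questions of this kind by weak convergence. Cohen and Young \cite{CY} obtain the rate $\mO(n^{-1/2})$ for the uncontrolled probability of ruin by constructing sub- and supersolutions, and Liang et al.\ \cite{LLY} adapt their method to reinsurance. Azcue et al.\ \cite{ALMY} carry it over to drawdown. Their Theorem 4.1 says that the minimum probability of drawdown converges uniformly at the rate $\mO(n^{-1/2})$. Their main result, Theorem 4.3, says that the optimal retention for the diffusion is optimal to the same order in the scaled model.\footnote{All statements about \cite{ALMY}, including theorem numbers, refer to the arXiv version of January 2022.} They prove comparison theorems, maximize the adjustment coefficient of the scaled model, and estimate the distance from that maximum to its limit. Besides a finite exponential moment of the claim size $Y$, they assume
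\begin{equation}\label{eq:excess}
\sup_{d\ge0}\E\big(e^{a(Y-d)}\,\big|\,Y>d\big)<\infty\qquad\text{for some }a>0.
\end{equation}

In this paper, we derive both theorems, without \eqref{eq:excess}, from a single identity for a family of exponential functions. The new step is to use the identity at an exponent of order $\sn$. There it yields a quadratic inequality that bounds the deficit at drawdown under every admissible strategy. This step also replaces an argument in \cite{ALMY} that does not cover all admissible retentions; see Remark \ref{rem:gap}.

The other ingredients are known. Exponential martingales in risk theory go back to Gerber \cite{G}, and martingales built from a process and its maximum to Az\'ema and Yor \cite{AY}. Our functions are those of \cite{HLY,ALMY}, except that we keep the same formula below the drawdown level. Lowering the exponent by $\mO(n^{-1/2})$ to get an upper bound is the device of \cite{CY,ALMY}. Bounding an overshoot through a quadratic inequality is in the spirit of Lorden's work on random walks \cite{L}.

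Section \ref{sec:model} sets up the model and proves two inequalities for retention functions. Section \ref{sec:mart} contains the identity and the bound on the deficit. In Section \ref{sec:main}, we deduce upper and lower bounds for the probability of drawdown and, from them, the main result, Theorem \ref{thm:main}.

\section{The scaled risk model and its diffusion approximation}\label{sec:model}

\subsection{Scaled model and the probability of drawdown}

Let $Y$ be a positive random variable with distribution function $F_Y$ and tail $S_Y=1-F_Y$. Assume that $M_Y(\gamma)=\E e^{\gamma Y}$ is finite for some $\gamma>0$, which we fix. The claim rate $\la>0$, the loadings $\theta,\eta\ge0$, and the premium rate $c$ satisfy, as in \cite{ALMY},
\[
c>\la\E Y,\qquad \kappa:=(1+\theta)\la\E Y+\frac{\eta}{2}\la\E(Y^2)-c>0.
\]

In the model with scale $n>0$, claims $Y_i/\sn$ arrive at times $T_i$. The pairs $(T_i,Y_i)$ form a Poisson random measure with intensity $n\la\,dt\,dF_Y(y)$ relative to the underlying filtration. The premium rate is $c+(\sn-1)\la\E Y$, and the reinsurer's loadings are $\theta/\sn$ and $\eta$.

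A \emph{retention function} is a Borel function $R$ with $0\le R(y)\le y$. Under it, the insurer pays $R(y)/\sn$ out of a claim $y/\sn$. We write $R$ for $R(Y)$, and $\E$ without a superscript integrates over $Y$ only. The insurer's income rate, net of the mean-variance reinsurance premium, is
\[
p(R)=c+(\sn-1)\la\E Y-(\sn+\theta)\la\E(Y-R)-\frac{\eta}{2}\la\E\big((Y-R)^2\big)=\mu(R)+\sn\,\la\E R,
\]
in which the drift
\begin{align}
\mu(R)&=c-\la\E Y-\la\E\Big(\theta(Y-R)+\frac{\eta}{2}(Y-R)^2\Big)\label{eq:mu1}\\
&=-\kappa+\la\E\Big((\theta+\eta Y)R-\frac{\eta}{2}R^2\Big)\label{eq:mu2}
\end{align}
lies in $[-\kappa,c]$ and does not depend on $n$.

\begin{defin}
A retention function $R$ is \emph{admissible} if it satisfies the net-profit condition $\mu(R)>0$. An \emph{admissible strategy} is a family $\{R_t\}_{t\ge0}$ of random retention functions, each almost surely admissible, such that $R_t(\omega,y)$ is predictable, that is, measurable for the product of the predictable and Borel $\sigma$-algebras. \qed
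\end{defin}

These are the $n$-admissible strategies of \cite{ALMY}, expressed in unscaled units. Given such a strategy and an initial state in $\mD=\{(x,m):m\ge0,\ \alpha m\le x\le m\}$, the surplus, its maximum, and the time of drawdown are
\[
X_t=x+\int_0^tp(R_u)\,du-\sum_{T_i\le t}\frac{R_{T_i}(Y_i)}{\sn},\qquad
M_t=m\vee\sup_{u\le t}X_u,\qquad
\tau=\inf\{t\ge0:X_t<\alpha M_t\}.
\]
The process $M$ is continuous, and $X-\alpha M$ increases between claims. Hence, if $\tau$ is finite, then it is a claim time and $X_\tau<\alpha M_\tau$. We write $\Pxm$ and $\Exm$ for probability and expectation from the state $(x,m)$, and we set
\[
\psi_n(x,m)=\inf\Pxm(\tau<\infty),
\]
with the infimum taken over admissible strategies.

The one result we quote in the proofs is the compensation formula \cite[Chapter VIII]{Br}: for every nonnegative predictable $H_t(y)$ and every stopping time $T$,
\begin{equation}\label{eq:comp}
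\Exm\sum_{T_i\le T}H_{T_i}(Y_i)=n\la\,\Exm\int_0^T\!\!\int_0^\infty H_t(y)\,dF_Y(y)\,dt.
\end{equation}

\subsection{Diffusion approximation}

The approximating diffusion has drift $\mu(R_t)$ and variance rate $\la\E(R_t^2)$. Let $\rho>0$ solve
\begin{equation}\label{eq:rho}
c-\la\E Y=\la\rho\int_0^\infty\Big(\frac{\theta+\eta y}{\rho+\eta}\wedge y\Big)S_Y(y)\,dy.
\end{equation}
The right side increases continuously and strictly in $\rho$, from $0$ to $c-\la\E Y+\kappa$, so there is exactly one solution. Define
\begin{equation}\label{eq:psiD}
R_D(y)=\frac{\theta+\eta y}{\rho+\eta}\wedge y,\qquad
\psi_D(x,m)=1-\big(1-e^{-\rho(1-\alpha)m}\big)^{\frac{\alpha}{1-\alpha}}\big(1-e^{-\rho(x-\alpha m)}\big).
\end{equation}
These are the optimal retention and the minimum probability of drawdown for the diffusion \cite{HLY,ALMY}. Our proofs use only the formulas, and Remark \ref{rem:diff} recovers their interpretation. Let $\psi_{D,n}$ be the probability of drawdown in the scaled model under the constant strategy $R_t\equiv R_D$.

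Part (i) of the next lemma restates the fact that $R_D$ maximizes the ratio of drift to variance; compare \cite[Lemma 3.1]{LLY}. Part (ii) says that an insurer cannot make a profit without keeping a definite amount of risk.

\begin{lemma}\label{lem:ret}
{\rm(i)} Every retention function satisfies $\mu(R)\le\frac12\la\rho\,\E(R^2)$, with equality for $R=R_D$. In particular, $R_D$ is admissible.

\noindent{\rm(ii)} Every admissible retention function satisfies
\[
\E(R^2)\ge v:=\frac{\kappa^2}{\la^2\,\E\big((\theta+\eta Y)^2\big)}>0.
\]
\end{lemma}

\begin{proof}
(i) The minimum $q(y)$ of $\theta(y-z)+\frac\eta2(y-z)^2+\frac\rho2z^2$ over $z\in[0,y]$ is attained at $z=R_D(y)$. We have $q(0)=0$, and differentiation on each of the two pieces of $R_D$ gives $q'=\rho R_D$. Thus, \eqref{eq:rho} says that $\la\E q(Y)=c-\la\E Y$. By \eqref{eq:mu1},
\[
\tfrac12\la\rho\,\E(R^2)-\mu(R)\ge\la\E q(Y)-(c-\la\E Y)=0,
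\]
with equality for $R_D$.

(ii) By \eqref{eq:mu2}, $\mu(R)>0$ implies $\kappa<\la\E\big((\theta+\eta Y)R\big)$. Apply the Cauchy-Schwarz inequality.
\end{proof}

Our estimates involve the two constants
\begin{equation}\label{eq:const}
K=\frac{16M_Y(\gamma)}{\gamma^2v},\qquad C=\frac{4K\rho}{\gamma}=\frac{64\rho M_Y(\gamma)}{\gamma^3v}.
\end{equation}
Note that $K\ge1$, because $v\le\E(Y^2)\le2M_Y(\gamma)/\gamma^2$.

\section{Exponential martingales for drawdown}\label{sec:mart}

Throughout this section, fix an admissible strategy and an initial state $(x,m)\in\mD$ with $m>0$.

\subsection{The basic identity}

For an exponent $r>0$, define, on both sides of the drawdown level,
\[
h_r(m)=\big(1-e^{-r(1-\alpha)m}\big)^{\frac{\alpha}{1-\alpha}},\qquad
Q_r(x,m)=h_r(m)e^{-r(x-\alpha m)},\qquad \Phi_r=h_r-Q_r.
\]
Then, $\psi_D=1-\Phi_\rho$. On $\mD$, both $Q_r$ and $\Phi_r$ take values in $[0,1]$. For $x<\alpha m$, we have $-Q_r\le\Phi_r\le0$, so the negative part $\Phi_r^-=\max(-\Phi_r,0)$ measures the deficit. If $0<r\le s$, then $h_r\le h_s$, and convexity gives $e^{ru}-1\le\frac rs(e^{su}-1)$ for all real $u$. Consequently,
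\begin{equation}\label{eq:compare}
\Phi_r\ge\Big(\frac rs\Big)^{\frac1{1-\alpha}}\Phi_s\quad\text{on }\mD,\qquad\text{and}\qquad
\Phi_r^-\le\frac rs\,\Phi_s^-\quad\text{everywhere}.
\end{equation}
For $0<r\le\gamma\sn$, set
\[
\Lambda(r,R)=n\la\,\E\Big(e^{rR/\sn}-1-\frac{rR}{\sn}\Big)-r\mu(R).
\]
From $e^u-1-u\ge u^2/2$ for $u\ge0$ and from Lemma \ref{lem:ret}(i), we obtain
\begin{equation}\label{eq:Lambda}
\Lambda(r,R)\ge\tfrac12\la r(r-\rho)\,\E(R^2).
\end{equation}

\begin{lemma}\label{lem:id}
If $0<r\le\gamma\sn$ and $T\le\tau$ is a bounded stopping time, then
\begin{equation}\label{eq:id}
\Phi_r(x,m)=\Exm\Phi_r(X_T,M_T)+\Exm\int_0^T\Lambda(r,R_t)\,Q_r(X_t,M_t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_x\Phi_r=rQ_r$ and, on the diagonal $x=m$,
\[
\partial_m\Phi_r=h_r'(m)\big(1-e^{-r(1-\alpha)m}\big)-\alpha rh_r(m)e^{-r(1-\alpha)m}=0.
\]
Because $M$ grows only on the diagonal, the chain rule between claims gives
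\[
\Phi_r(X_T,M_T)=\Phi_r(x,m)+\int_0^Trp(R_t)Q_r(X_t,M_t)\,dt-\sum_{T_i\le T}Q_r(X_{T_i-},M_{T_i})\big(e^{rR_{T_i}(Y_i)/\sn}-1\big).
\]
Here $p$ is bounded, each factor $Q_r$ is evaluated in $\mD$, and the $i$th summand lies in $[0,e^{\gamma Y_i}]$. Hence, all terms are integrable, and \eqref{eq:comp} yields \eqref{eq:id}.
\end{proof}

\subsection{The deficit at drawdown}

The deficit is controlled by the time spent near the drawdown level. At a large exponent, \eqref{eq:id} shows that this time is in turn controlled by the deficit. Together, the two estimates bound both quantities.

\begin{lemma}\label{lem:deficit}
Suppose $\sn>C$, and let $s=\gamma\sn/2$. For every bounded stopping time $T\le\tau$,
\[
\Exm\Phi_s^-(X_T,M_T)\le2K.
\]
Moreover, $\sup_tX_t=\infty$ almost surely on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}
Put
\[
a=\Exm\Phi_s^-(X_T,M_T),\qquad g=n\la M_Y(\gamma)\,\Exm\int_0^TQ_s(X_t,M_t)\,dt<\infty.
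\]
The variable $\Phi_s^-(X_T,M_T)$ vanishes unless $T=\tau$. In that case, $T=T_i$ for some $i$, and the variable is at most $Q_s(X_T,M_T)\le Q_s(X_{T_i-},M_{T_i})e^{\gamma Y_i/2}$. Since $Q_s^2\le Q_s$ on $\mD$,
\[
\big(\Phi_s^-(X_T,M_T)\big)^2\le\sum_{T_i\le T}Q_s(X_{T_i-},M_{T_i})\,e^{\gamma Y_i}.
\]
Jensen's inequality and \eqref{eq:comp} now give $a^2\le g$.

Next, $\sn>C$ implies $s\ge2\rho$. By \eqref{eq:Lambda} and Lemma \ref{lem:ret}(ii),
\[
\Lambda(s,R_t)\ge\frac{\la s^2v}{4}=\frac{n\la M_Y(\gamma)}{K},
\]
so \eqref{eq:id} gives $g/K\le\Phi_s(x,m)+a\le1+a$. Therefore,
\[
a^2\le g\le K(1+a).
\]
As $K\ge1$, it follows that $a\le2K$ and $g\le3K^2$.

Finally, take $T=\tau\wedge t$ and let $t\to\infty$. The bound on $g$ shows that $\int_0^\tau Q_s(X_u,M_u)\,du$ is finite almost surely. The integrand is at least $h_s(m)e^{-sX_u}$, so $X$ is unbounded above when $\tau=\infty$.
\end{proof}

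\section{Accuracy of the diffusion approximation}\label{sec:main}

\subsection{Bounds for $\psi_{D,n}$ and $\psi_n$}

The upper bound comes from \eqref{eq:id} at an exponent slightly below $\rho$.

\begin{proposition}\label{prop:upper}
For every $n>0$, we have $\psi_{D,n}\le\psi_D+\dfrac{C}{(1-\alpha)\sn}$ on $\mD$.
\end{proposition}

\begin{proof}
If $\sn\le C$ or $m=0$, the right side is at least $1$. Otherwise, let $r=(1-C/\sn)\rho$ and $w=r/(\gamma\sn)\in(0,1)$. In the power series of $e^{rR_D/\sn}=e^{w\gamma R_D}$, the terms of degree three and higher sum to at most $w^3e^{\gamma Y}$. By Lemma \ref{lem:ret} and \eqref{eq:const},
\[
\Lambda(r,R_D)\le\tfrac12\la r(r-\rho)\E(R_D^2)+n\la w^3M_Y(\gamma)
\le\frac{\la r\rho}{\sn}\Big(-\frac{Cv}{2}+\frac{\rho M_Y(\gamma)}{\gamma^3}\Big)\le0.
\]
Under the strategy $R_D$, identity \eqref{eq:id} with $T=\tau\wedge t$ therefore gives
\[
\Phi_r(x,m)\le\Exm\Phi_r(X_T,M_T)\le\Pxm(\tau>t).
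\]
Let $t\to\infty$, and use \eqref{eq:compare} and Bernoulli's inequality to obtain
\[
1-\psi_{D,n}\ge\Phi_r\ge\Big(1-\frac C\sn\Big)^{\frac1{1-\alpha}}\Phi_\rho\ge1-\psi_D-\frac{C}{(1-\alpha)\sn}.\qedhere
\]
\end{proof}

The lower bound comes from \eqref{eq:id} at the exponent $\rho$ itself.

\begin{proposition}\label{prop:lower}
For every $n>0$, we have $\psi_n\ge\psi_D-\dfrac{C}{\sn}$ on $\mD$.
\end{proposition}

\begin{proof}
We may assume $\sn>C$. First, suppose $m>0$, and fix an admissible strategy. For $b>m$, let $\sigma_b=\inf\{t:X_t\ge b\}$ and $T=\tau\wedge\sigma_b\wedge t$. By \eqref{eq:compare} and Lemma \ref{lem:deficit}, with $s=\gamma\sn/2$,
\[
\Exm\Phi_\rho^-(X_T,M_T)\le\frac{2K\rho}{s}=\frac C\sn.
\]
There are no upward jumps, so $X=M=b$ at time $\sigma_b$. Also, $\Lambda(\rho,R_t)\ge0$ by \eqref{eq:Lambda}. Thus, \eqref{eq:id} gives
\[
\Phi_\rho(x,m)\ge\Exm\Phi_\rho(X_T,M_T)\ge\Phi_\rho(b,b)\,\Pxm(\tau=\infty,\ \sigma_b\le t)-\frac C\sn.
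\]
By Lemma \ref{lem:deficit}, $\sigma_b$ is almost surely finite on $\{\tau=\infty\}$. Let $t\to\infty$ and then $b\to\infty$. Since $\Phi_\rho(b,b)\to1$, we get $\Pxm(\tau=\infty)\le\Phi_\rho(x,m)+C/\sn$ for every admissible strategy, as required.

It remains to treat the state $(0,0)$. Running the same process $\{R_t\}$ from $(\delta,\delta)$ raises $X-\alpha M$ by $(1-\alpha)\delta$ at all times. Hence, $\psi_n(0,0)\ge\psi_n(\delta,\delta)\ge\psi_D(\delta,\delta)-C/\sn$, and we let $\delta\downarrow0$.
\end{proof}

\subsection{Convergence of $\psi_n$ and $\mO(n^{-1/2})$-optimality of $R_D$}

The following theorem contains Theorems 4.1 and 4.3 of \cite{ALMY}.

\begin{theorem}\label{thm:main}
In the model of Section {\rm\ref{sec:model}}, let $C'=C/(1-\alpha)$, with $C$ given by \eqref{eq:const}. For all $n>0$ and all $(x,m)\in\mD$,
\[
\big|\psi_n(x,m)-\psi_D(x,m)\big|\le\frac{C'}{\sn}
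\qquad\text{and}\qquad
0\le\psi_{D,n}(x,m)-\psi_n(x,m)\le\frac{2C'}{\sn}.
\]
\end{theorem}

\begin{proof}
Because $R_D$ is admissible, Propositions \ref{prop:upper} and \ref{prop:lower} give
\[
\psi_D-\frac{C'}{\sn}\le\psi_n\le\psi_{D,n}\le\psi_D+\frac{C'}{\sn}.\qedhere
\]
\end{proof}

We close with three remarks, none of which is needed for the proof above.

\begin{remark}\label{rem:diff}
The same argument solves the diffusion problem. There, It\^o's formula gives \eqref{eq:id} with $\Lambda(r,R)=\frac12\la r^2\E(R^2)-r\mu(R)$, and the deficit is zero. Since $\Lambda(2\rho,R)\ge\la\rho^2v$, the exponent $2\rho$ yields the last assertion of Lemma \ref{lem:deficit}. Since $\Lambda(\rho,R)\ge0=\Lambda(\rho,R_D)$, the exponent $\rho$ yields both propositions with no error term. Thus, $\psi_D$ is the minimum probability of drawdown for the diffusion, and $R_D$ attains it. \qed
\end{remark}

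\begin{remark}\label{rem:gap}
One might hope to bypass Lemma \ref{lem:deficit} by assuming \eqref{eq:excess}. The proof of Proposition 4.2 in \cite{ALMY} takes that route and reduces the lower bound to
\[
\E\Big(\big(e^{\rho(R-d)/\sn}-A\big)\one_{\{R>d\}}\Big)\le0
\]
for $d\ge0$ and all admissible $R$, in which $A>1$ does not depend on $R$. This inequality is checked there for $R(y)=y$, which is taken to be the worst case. However, the integrand is not monotone in $R$, and the inequality can fail. Let $Y$ be exponential, so that \eqref{eq:excess} holds. Let $R(y)=y\wedge d$ for $y\le L$ and $R(y)=y$ for $y>L$. If $d$ is large, then $\mu(R)\ge\mu(Y\wedge d)>0$ for every $L$. Yet the expectation is positive once $e^{\rho(L-d)/\sn}>A$. Lemma \ref{lem:deficit} covers such retentions. \qed
\end{remark}

\begin{remark}
Dropping \eqref{eq:excess} enlarges the class of claim distributions. For example, if $\pr(Y=2^k)$ is proportional to $\exp(-2^k)$ for $k\ge1$, then $M_Y(1/2)<\infty$, but \eqref{eq:excess} fails.

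By contrast, the net-profit condition, which we used through Lemma \ref{lem:ret}(ii), cannot be dropped. Let $\alpha=0$, let $Y$ be exponential with mean $1$, and put $L=\frac14\ln n$. Starting from $0$, retain $R=Y\one_{\{Y>L\}}$ until the surplus reaches $L/\sn$, and retain $R_D$ afterward. For large $n$,
\[
p(R)\ge-\kappa+\sn\,\la(L+1)e^{-L}\ge\sn\,\la Le^{-L},
\]
while claims with $Y>L$ arrive at the rate $n\la e^{-L}$. Hence, with probability at least $e^{-1}$, the surplus reaches $L/\sn$ before the first such claim. By Proposition \ref{prop:upper}, the insurer avoids ruin with probability at least $e^{-1}\big(1-e^{-\rho L/\sn}-C/\sn\big)$, which has order $n^{-1/2}\ln n$. On the other hand, $1-\psi_D(0,0)=0$ and $1-\psi_{D,n}(0,0)\le C/\sn$. Both conclusions of Theorem \ref{thm:main} would therefore fail, for any constant, if this strategy were allowed. \qed
\end{remark}

\end{document}
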